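\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tn}{\tilde n}
\newcommand{\bX}{\bar X}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Eps}{\mathcal{E}}
\newcommand{\bin}{\beta_{\mathrm{in}}}
\newcommand{\lQ}{\underline{Q}}
\newcommand{\uQ}{\overline{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Lim}{Lim}
\DeclareMathOperator{\Liminf}{Liminf}
\DeclareMathOperator{\Limsup}{Limsup}
\DeclareMathOperator{\risk}{risk}

\begin{document}

\title{Many-User Multiple Access with One Signature per User:\\ Matrix Threshold Saturation and Optimal Decoding}
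\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In CDMA-type schemes for the many-user Gaussian multiple access channel, a user spreads all $d$ symbols of its codeword with the same signature. We ask what this reuse costs, and answer the question for Gaussian signatures and fixed $d$. With spatial coupling, approximate message passing (AMP) is governed by a recursion on $d\times d$ covariance matrices. For every prior with finite variance, we bound the fixed point of this recursion, in the positive semidefinite order, by a global minimizer of a matrix potential. A finite coupling width $\omega$ costs at most an extra noise variance of order $1/\omega$. We then consider finitely supported priors, which cover any codebook with independent random user activity. For all but countably many noise levels, in the limit of large systems and then large base matrices, AMP computes the true posterior of a typical user, and its error rate equals that of optimal decoding with i.i.d.\ signatures. At high SNR, the largest user density for such a prior is determined by its conditional entropy per dimension along the worst subspace. For binary linear codes with distinct generator columns, we express this through the generalized Hamming weights. The resulting fraction of the sum capacity is one for cyclic codes, and can be arbitrarily small for others.
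\end{abstract}

\tableofcontents

\section{Introduction}
Suppose that $L$ users share $n$ uses of the Gaussian multiple access channel
\begin{equation}
y=\sum_{\ell=1}^L c_\ell+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2 I_n).
\end{equation}
We work in the many-user regime \cite{CCG,Pol}, with the user density $\mu=L/n$ and the payload held fixed as $n\to\infty$.

Liu, Pascual Cobo and Venkataramanan \cite{LPV} analyzed two linear schemes for this regime when users are active at random. In both, user $\ell$ maps its message to a vector $X_\ell\in\reals^d$ of fixed length, with $X_\ell=0$ if the user is silent. In the first scheme, which we call \emph{fully spread}, each of the $d$ entries multiplies its own random sequence of length $n$. In the second, \emph{CDMA-type} scheme, the user has a single signature $a_\ell$ of length $\tn=n/d$ and transmits $a_\ell X_\ell^\top$. Arranged as a matrix, the output is then
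\begin{equation}\label{eq:model}
Y=AX+\Eps\in\reals^{\tn\times d},
\end{equation}
where $A$ has columns $a_\ell$, $X$ has rows $X_\ell^\top$, and $\Eps$ has i.i.d.\ $\mathcal N(0,\sigma^2)$ entries. The second scheme stores $d^2$ times fewer random numbers than the first.

The two schemes are used with different laws for $X_\ell$ in \cite{LPV}, so the comparison made there mixes the effect of the codebook with that of the spreading. We separate the two and ask: \emph{for a given law of $X_\ell$, what is lost by using one signature for all $d$ symbols?}

For the fully spread scheme, the performance of spatially coupled approximate message passing (AMP) is described by the minimizer of a scalar potential function \cite{HRV,LPV}. For \eqref{eq:model}, the interference seen by a user need not be white across its $d$ symbols. The state evolution of \cite{LPV} is accordingly a recursion on matrices, which is evaluated numerically in that paper. To answer our question we have to find where this recursion stops, and whether another decoder could do better.

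\subsection{Main Contributions}
Throughout, $d$ is fixed, the signatures are Gaussian, and the vectors $X_\ell$ are i.i.d.\ copies of a vector $\bX$ whose law is known to the receiver.
\begin{enumerate}[i)]
\item Theorem \ref{thm:sat} proves threshold saturation for the matrix state evolution, for every prior with finite variance. We define a potential on positive definite matrices, show that it has a least global minimizer, and bound the coupled fixed point by such a minimizer. The bound holds for every finite coupling width $\omega$, with an explicit noise penalty of order $1/\omega$. It needs no assumption on the number of fixed points or on an energy gap.

\item Theorem \ref{thm:opt} shows that, when the Bayes denoisers are Lipschitz and the minimizer is unique, AMP asymptotically computes the true posterior of a typical user in the coupled design. Theorem \ref{thm:iid} shows that, for finitely supported priors, this posterior has the same limiting law as with i.i.d.\ signatures. Coupling with AMP therefore matches optimal decoding of the uncoupled system for every per-user loss. The minimizer is unique for all but countably many noise levels.

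\item Theorem \ref{thm:snr} gives the cost of reuse at high SNR for finitely supported priors. To leading order, the largest user density with vanishing error is a fraction $H(\bX)/(d\,h^*)$ of the sum-capacity bound, where
\begin{equation}\label{eq:hstar}
h^*=\max_{V\neq\{0\}}\frac{H(\bX\mid \bX\bmod V)}{\dim V}
\end{equation}
and $V$ ranges over linear subspaces of $\reals^d$. Corollary \ref{cor:codes} evaluates $h^*$ for binary linear codes with distinct generator columns and random activity. Corollary \ref{cor:sym} gives a symmetry condition under which the two schemes have the same potential minimum at every SNR.
\end{enumerate}
Table \ref{tab:summary} lists the assumptions.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Prior & Design & Result\\ \hline
Theorem \ref{thm:sat} & Finite variance & Coupled, any $(\omega,\Lambda)$ & Bound on fixed point\\
Theorem \ref{thm:opt} & Also Lipschitz denoisers & Coupled, $\Lambda\gg\omega\gg1$ & Optimality of AMP\\
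Theorem \ref{thm:iid} & Finite support & Also i.i.d. & Law of the posterior\\
Theorem \ref{thm:snr} & Finite support & Both, then $\sigma\to0$ & Largest user density\\ \hline
\end{tabular}
\caption{Main results. The statements about posteriors require a unique minimizer of the potential.}
\label{tab:summary}
\end{table}

\subsection{Related Work}
\paragraph{Threshold saturation} Spatial coupling with AMP is known to be optimal for linear and generalized linear models with scalar entries \cite{DJM,BMDK,PHV}. Yedla et al.\ \cite{YJNP} bound the fixed point of a coupled scalar recursion by the largest minimizer of its potential. That theorem underlies the analyses in \cite{HRV,LPV,TPV}, and it is the closest predecessor of Theorem \ref{thm:sat}. There are versions for vectors ordered coordinatewise \cite{YJNPv} and for densities ordered by degradation \cite{KYMP}, which give convergence to the best fixed point when it has a positive energy gap. We also need the case where the global minimizer is an intermediate fixed point, and our matrices need not have a common eigenbasis. The model \eqref{eq:model} with an outer code and its state evolution appear in \cite{LHV}. Correlated signals in multi-terminal compressed sensing were studied in \cite{Hag}.

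Our proof slides a finitely supported comparison profile along the chain. This idea comes from reaction--diffusion equations \cite{AW}; see \cite{KRU} for travelling waves in coupled scalar systems. Lemma \ref{lem:order} adapts an argument of Topkis \cite{Top} to an order that is not a lattice.

\paragraph{Optimal decoding} For $d=1$, the mutual information of random CDMA and its reduction to a single-user channel were predicted in \cite{Tan,GV}. The mutual information and MMSE formulas were proved in \cite{RP,BMDK}. With i.i.d.\ signatures, \eqref{eq:model} is a multi-index model, whose replica formula is given in \cite{Aub}; see also \cite{Bar}. We therefore do not claim the formula in Theorem \ref{thm:iid}(a) as new, although we prove it along the way. From \cite{BMDK} we take the strategy of comparing i.i.d., coupled and block-diagonal designs. Our comparison uses the pinning lemma \cite{Mon,RT} and a conditional central limit theorem of the kind studied in \cite{Ree}.

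\paragraph{Entropy along subspaces} Ratios like \eqref{eq:hstar} arise in distributed source coding with a common linear encoder over a finite field \cite{Lal}, and, for one-hot vectors, in the noiseless pooled data problem \cite{SC}. Generalized Hamming weights were studied by Wei \cite{Wei}, and the associated slopes of a code in \cite{Ran}.

\subsection{Performance Metrics}
Let $\bX$ have finite support $\cX$. Given a loss $\rho:\cX\times\cX\to[0,\infty)$, the \emph{risk} of a decoder is $\frac1L\sum_\ell\E\,\rho(X_\ell,\hat X_\ell)$. With random activity, a missed detection is the event $\hat X_\ell=0\ne X_\ell$, a false alarm is $X_\ell=0\ne\hat X_\ell$, and any other mistake is an active user error. Every weighted sum of the expected numbers of these errors per user is a risk. With unit weights we call it the \emph{per-user error}.

\paragraph*{Notation} We write $[N]=\{1,\dots,N\}$. For symmetric matrices, $B\preceq B'$ means that $B'-B$ is positive semidefinite, and monotonicity refers to this order. The operator norm is $\|B\|$. The orthogonal projection onto $V$ is $P_V$, and $x\bmod V$ is identified with $P_{V^\perp}x$. Information is in nats, and $h_{\mathrm b}$ is the binary entropy function.

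\section{Threshold Saturation for Matrix-Valued Signals}
In this section $\bX$ is any random vector in $\reals^d$ with a finite covariance matrix $K$.

\subsection{CDMA-Type Coding Scheme}
We let $L,\tn\to\infty$ with $L/\tn\to\beta:=d\mu$, and call $\beta$ the load. In the \emph{i.i.d.\ design}, the entries of $A$ are independent $\mathcal N(0,1/\tn)$ variables. In the $(\omega,\Lambda)$ \emph{coupled design}, the users are split into $\Lambda$ equal blocks and the rows into $\R=\Lambda+\omega-1$ equal blocks. Writing $c(\ell)$ and $r(i)$ for the block indices, the entries are independent with
\begin{equation}\label{eq:W}
A_{i\ell}\sim\mathcal N\Big(0,\frac{\R}{\tn}W_{r(i),c(\ell)}\Big),\qquad W_{r,c}=\frac1\omega\,\mathbf 1\{c\le r\le c+\omega-1\}.
\end{equation}
The inner load is $\bin=\vartheta\beta$, where $\vartheta=\R/\Lambda$. In both designs $A$, $X$ and $\Eps$ are independent.

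\subsection{AMP Decoding and State Evolution}
\paragraph{Single-user channel} Let $G\sim\mathcal N(0,I_d)$ be independent of $\bX$. For $Q\succeq0$, we call $Q^{1/2}\bX+G$ an observation of \emph{precision} $Q$, and set
\[
\sI(Q)=I(\bX;Q^{1/2}\bX+G),\qquad \sM(Q)=\E\Cov(\bX\mid Q^{1/2}\bX+G).
\]
For $Q\succ0$, let $\pi_Q(\cdot\mid s)$ be the posterior of $\bX$ given $\bX+Q^{-1/2}G=s$, and let $\eta_Q(s)$ be its mean.

We use the following standard facts. We have $\sM(0)=K$ and $0\le\sI(Q)\le\frac12\tr(KQ)$. On $Q\succ0$, the function $\sI$ is continuously differentiable with gradient $\frac12\sM$ \cite{GSV,PV}. Two observations with independent noises and precisions $Q,B$ are equivalent to one of precision $Q+B$. Hence $\sI$ is nondecreasing and $\sM$ is nonincreasing. Also, for $Q,B,B'\succeq0$,
\begin{equation}\label{eq:submod}
\sI(Q+B+B')+\sI(Q)\le\sI(Q+B)+\sI(Q+B').
\end{equation}
Indeed, the right side minus the left is the mutual information between the observations of precisions $B$ and $B'$, given the one of precision $Q$.

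\paragraph{State evolution} Starting from $\Psi_c^0=K$, define for $r\in[\R]$, $c\in[\Lambda]$ and $t\ge0$,
\begin{equation}\label{eq:SE}
\Phi_r^t=\sigma^2I+\bin\sum_{c}W_{r,c}\Psi_c^t,\qquad
\Gamma_c^t=\sum_rW_{r,c}(\Phi_r^t)^{-1},\qquad
\Psi_c^{t+1}=\sM(\Gamma_c^t).
\end{equation}
The map $\Psi^t\mapsto\Psi^{t+1}$ is monotone and $\Psi_c^1\preceq K$. So $\Phi_r^t$ decreases and $\Gamma_c^t$ increases with $t$, to limits $\Phi_r^\infty$ and $\Gamma_c^\infty$.

\paragraph{AMP decoder} With Bayes denoisers, the decoder of \cite{LPV} starts from $X_\ell^0=\E\bX$ and $Z^0=Y-AX^0$, and computes
\begin{align*}
S_\ell^t&=X_\ell^t+(\Gamma^t_{c(\ell)})^{-1}\sum_iA_{i\ell}(\Phi^t_{r(i)})^{-1}Z_i^t,\qquad X_\ell^{t+1}=\eta_{\Gamma^t_{c(\ell)}}(S_\ell^t),\\
Z_i^{t+1}&=(Y-AX^{t+1})_i+\bin\sum_cW_{r(i),c}\,D_c^t\,(\Gamma_c^t)^{-1}(\Phi_{r(i)}^t)^{-1}Z_i^t .
\end{align*}
Here $D_c^t$ is the average over block $c$ of the Jacobians of $\eta_{\Gamma_c^t}$ at $S_\ell^t$. The analysis of this decoder uses the following assumption.

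\medskip
\noindent\textbf{(L)} For every $Q\succ0$, the function $\eta_Q$ is Lipschitz.
\medskip

The Jacobian of $\eta_Q$ is the posterior covariance times $Q$, so (L) holds for every prior with bounded support.

\begin{prop}[{\cite[Sections 4.3 and 6.2]{LPV}, based on \cite{JM}}]\label{prop:SE}
Assume (L), and fix $\omega,\Lambda$ and $t\ge1$. Almost surely as $L\to\infty$, the following hold in the 2-Wasserstein distance.
\begin{enumerate}[(a)]
\item The empirical law of $(X_\ell,S_\ell^t)$ over block $c$ converges to the law of $(\bX,\bX+(\Gamma_c^t)^{-1/2}G)$.
\item The empirical law of $(\Eps_i,Z_i^t)$ over block $r$ converges to the law of $(\bar\Eps,\bar\Eps+\tilde G)$, where $\bar\Eps\sim\mathcal N(0,\sigma^2I)$ and $\tilde G\sim\mathcal N(0,\Phi_r^t-\sigma^2I)$ are independent.
\end{enumerate}
\end{prop}

\subsection{Potential Function and Fixed Points}
For $Q\succ0$, define
\begin{equation}\label{eq:pot}
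\F(\beta,\sigma^2,Q)=\sI(Q)+\frac{1}{2\beta}\,g(\sigma^2Q),\qquad g(B)=\tr B-\ln\det B-d,
\end{equation}
and let $\F^*(\beta,\sigma^2)$ be the minimum over $Q$. The function $g$ is nonnegative and convex, with compact sublevel sets in the open cone. The set of global minimizers is thus nonempty and compact. Each minimizer satisfies
\begin{equation}\label{eq:stat}
Q^{-1}=\sigma^2I+\beta\,\sM(Q),
\end{equation}
which is the fixed point equation of the uncoupled recursion. By \eqref{eq:stat}, minimizers stay in a compact set when $(\beta,\sigma^2)$ stays in a compact subset of $(0,\infty)^2$. By continuity, limits of minimizers are minimizers.

Positive definite matrices do not form a lattice for $d\ge2$, so it is not obvious that there is a worst minimizer. The next lemma shows that there is.

\begin{lem}[Ordering of minimizers]\label{lem:order}
The set of global minimizers of \eqref{eq:pot} has a least element $\lQ(\beta,\sigma^2)$ and a greatest element $\uQ(\beta,\sigma^2)$. Moreover:
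\begin{enumerate}[(a)]
\item If $\beta_1\ge\beta$ and $\sigma_1\ge\sigma$, then $\lQ(\beta_1,\sigma_1^2)\preceq\lQ(\beta,\sigma^2)$, and the left side converges to the right as $(\beta_1,\sigma_1)\to(\beta,\sigma)$ within this range.
\item For each $\beta$, the minimizer is unique for all but countably many $\sigma^2$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $Q$ and $Q_1$ be minimizers at $(\beta,\sigma^2)$ and $(\beta_1,\sigma_1^2)$, where $\beta_1\ge\beta$ and $\sigma_1\ge\sigma$. Choose an invertible $B$ and diagonal $D,D_1$ with $Q=BDB^\top$ and $Q_1=BD_1B^\top$. Taking minima and maxima entrywise, put
\[
Q_\wedge=B\min(D,D_1)B^\top,\qquad Q_\vee=B\max(D,D_1)B^\top .
\]
Both $Q$ and $Q_1$ lie between $Q_\wedge$ and $Q_\vee$. Also $Q_\wedge+Q_\vee=Q+Q_1$ and $\det Q_\wedge\det Q_\vee=\det Q\det Q_1$. Write $f=2\beta\F(\beta,\sigma^2,\cdot)$ and $f_1=2\beta_1\F(\beta_1,\sigma_1^2,\cdot)$. Then
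\begin{align*}
0&\le f_1(Q_\wedge)+f(Q_\vee)-f_1(Q_1)-f(Q)\\
&=2\beta\big[\sI(Q_\wedge)+\sI(Q_\vee)-\sI(Q_1)-\sI(Q)\big]+2(\beta_1-\beta)\big[\sI(Q_\wedge)-\sI(Q_1)\big]+(\sigma_1^2-\sigma^2)\tr(Q_\wedge-Q_1).
\end{align*}
All three terms are nonpositive, the first by \eqref{eq:submod}, so all three vanish. Hence $Q_\wedge$ minimizes $f_1$ and $Q_\vee$ minimizes $f$. If $\sigma_1>\sigma$, we also get $Q_1=Q_\wedge\preceq Q$.

With equal parameters, this shows that a minimizer of smallest trace is the least one, and a minimizer of largest trace is the greatest one. For (a), take $Q_1=\lQ(\beta_1,\sigma_1^2)$ and $Q=\lQ(\beta,\sigma^2)$. Then $Q_1=Q_\wedge\preceq Q$. Any limit point of $Q_1$ is a minimizer below $Q$, so it equals $Q$. For (b), the open intervals $(\tr\lQ,\tr\uQ)$ for different values of $\sigma$ are disjoint, so only countably many are nonempty.
\end{proof}

\begin{thm}[Matrix threshold saturation]\label{thm:sat}
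Let $\bX$ have finite covariance $K$. For any $\omega$ and $\Lambda$, put
\[
Q_{\omega,\Lambda}=\lQ\Big(\bin,\ \sigma^2+\frac{\bin\|K\|}{\omega}\Big).
\]
Then the fixed point of \eqref{eq:SE} satisfies $\Gamma_c^\infty\succeq Q_{\omega,\Lambda}$ and $(\Phi_r^\infty)^{-1}\succeq Q_{\omega,\Lambda}$ for all $c\in[\Lambda]$ and $r\in[\R]$. Moreover, $Q_{\omega,\Lambda}\to\lQ(\beta,\sigma^2)$ as $\omega\to\infty$ and $\Lambda/\omega\to\infty$.
\end{thm}
\begin{proof}
The convergence is Lemma \ref{lem:order}(a). The bounds are proved in Section \ref{sec:proof_sat}.
\end{proof}

\section{Asymptotic Optimality of AMP Decoding}
For the coupled design we take limits in the order $L\to\infty$, $t\to\infty$, $\Lambda\to\infty$, $\omega\to\infty$. We write $\Liminf$ and $\Limsup$ for the iterated lower and upper limits, and $\Lim$ when they agree. Unless arguments are shown, $\F^*$, $\lQ$ and $\uQ$ are evaluated at $(\beta,\sigma^2)$. The per-user information is
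\[
\bar\iota=\frac1L\sum_{\ell=1}^LI(X_\ell;Y\mid A).
\]

\begin{thm}[Coupled design]\label{thm:opt}
Let $\bX$ have finite variance and satisfy (L). For the coupled design:
\begin{enumerate}[(a)]
\item $\Lim\frac1LI(X;Y\mid A)=\F^*$.
\item $\sI(\lQ)\le\Liminf\bar\iota\le\Limsup\bar\iota\le\sI(\uQ)$.
\item If $\lQ=\uQ$, then the posterior computed by AMP approaches the true one in total variation:
\[
\Lim\frac1L\sum_{\ell=1}^L\E\,d_{\mathrm{TV}}\Big(P_{X_\ell\mid Y,A},\ \pi_{\Gamma^t_{c(\ell)}}(\cdot\mid S_\ell^t)\Big)=0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:proof_opt}.
\end{proof}

Theorem \ref{thm:opt} leaves open whether coupling changes the performance of optimal decoding. The next result shows that it does not. For a prior with finite support $\cX$, we regard posteriors as points in the probability simplex on $\cX$. Let $\Pi$ be the posterior $P_{X_\ell\mid Y,A}$ of a uniformly chosen user, and let $\Pi_Q=\pi_Q(\cdot\mid\bX+Q^{-1/2}G)$.

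\begin{thm}[Comparison with i.i.d.\ signatures]\label{thm:iid}
Let $\bX$ have finite support.
\begin{enumerate}[(a)]
\item For the i.i.d.\ design, $\frac1LI(X;Y\mid A)\to\F^*$, and all limit points of $\bar\iota$ lie in $[\sI(\lQ),\sI(\uQ)]$.
\item If $\lQ=\uQ=Q$, then $\Pi$ converges in law to $\Pi_Q$. This holds for the i.i.d.\ design as $L\to\infty$, and for the coupled design in the iterated limit.
\end{enumerate}
\end{thm}
\begin{proof}
See Section \ref{sec:proof_iid}.
\end{proof}

For a loss $\rho$, let $\risk(Q)=\E\min_{\hat x}\sum_x\Pi_Q(x)\rho(x,\hat x)$ be the Bayes risk of the single-user channel. We complete AMP with the hard decision that minimizes the expected loss under $\pi_{\Gamma^t_{c(\ell)}}(\cdot\mid S_\ell^t)$.

\begin{cor}[Optimal error rates]\label{cor:risk}
Let $\bX$ have finite support, and fix a loss. The $\Limsup$ of the risk of AMP on the coupled design is at most $\risk(\lQ)$. If $\lQ=\uQ=Q$, then the least risk over all decoders converges to $\risk(Q)$ for both designs.
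\end{cor}
\begin{proof}
Decisions with identical loss functions may be identified. The decision boundaries then lie in zero sets of nonzero analytic functions, so they are Lebesgue-null. By Proposition \ref{prop:SE}(a), the risk of AMP tends to $\frac1\Lambda\sum_c\risk(\Gamma_c^t)$ as $L\to\infty$. Since $\risk$ is continuous and nonincreasing, the first claim follows from Theorem \ref{thm:sat}. The least risk over all decoders is $\E\min_{\hat x}\sum_x\Pi(x)\rho(x,\hat x)$, so the second follows from Theorem \ref{thm:iid}(b).
\end{proof}

\section{The Cost of Reusing a Signature}
In this section $\bX$ has finite support and $H(\bX)>0$.

\subsection{Comparison with the Fully Spread Scheme}
Substituting $Q=I/\tau$ and $\beta=d\mu$ in \eqref{eq:pot}, and writing $\tau=\sigma^2+\mu\psi$, gives
\begin{equation}\label{eq:scalar}
\F(\beta,\sigma^2,I/\tau)=I(\bX;\bX+\sqrt\tau\,G)+\frac1{2\mu}\Big[\ln\frac{\tau}{\sigma^2}-\frac{\mu\psi}{\tau}\Big].
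\end{equation}
This is the potential of the fully spread scheme \cite{HRV,LPV}. The two schemes are thus described by one function, minimized over multiples of the identity for one and over all positive definite matrices for the other.

\begin{cor}[Symmetric priors]\label{cor:sym}
If the law of $\bX$ is invariant under a group of orthogonal matrices acting irreducibly on $\reals^d$, then $\lQ$ and $\uQ$ are multiples of the identity for all $\beta,\sigma^2$. They are then the extreme minimizers of \eqref{eq:scalar}.
\end{cor}
\begin{proof}
For $O$ in the group, $Q\mapsto OQO^\top$ preserves both $\F$ and the order, so it fixes $\lQ$ and $\uQ$. Their eigenspaces are therefore invariant, and must equal $\reals^d$.
\end{proof}

\paragraph*{Remark} The CDMA prior of \cite{LPV} is zero with probability $1-\alpha$ and otherwise uniform on $\{\pm\sqrt{E_b}\}^d$. It is invariant under signed permutations, so Corollary \ref{cor:sym} applies, and by induction every $\Gamma_c^t$ has the form $\gamma I$. The Bayes denoiser is then
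\[
[\eta_{\gamma I}(s)]_j=\frac{\alpha\,\xi(s)}{1-\alpha+\alpha\,\xi(s)}\sqrt{E_b}\tanh\big(\gamma\sqrt{E_b}\,s_j\big),\qquad \xi(s)=\prod_{i=1}^de^{-\gamma E_b/2}\cosh\big(\gamma\sqrt{E_b}\,s_i\big).
\]
It takes $O(d)$ operations, with no sum over $2^d$ codewords. For this prior, the optimal error rates of Corollary \ref{cor:risk} are attained with a denoiser whose cost is linear in the payload.

\subsection{User Density at High SNR}
We now keep the prior fixed and, after the large-system limits, let $\sigma\to0$ with
\begin{equation}\label{eq:scaling}
\beta=\frac\lambda2\ln\frac1{\sigma^2}
\end{equation}
for a constant $\lambda>0$. By Fano's inequality and the sum-capacity bound, any scheme with bounded energy per user and vanishing per-user error has $\mu H(\bX)\le(\frac12+o(1))\ln(1/\sigma^2)$. That is, it has $\lambda\le d/H(\bX)$. Define
\begin{equation}\label{eq:phi}
\varphi(\lambda)=\min_{V}\big\{\lambda H(\bX\bmod V)+\dim V\big\},
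\end{equation}
where $V$ ranges over all subspaces of $\reals^d$. The support has finitely many partitions, so $\varphi$ is concave and piecewise linear with finitely many breakpoints. Recall $h^*$ from \eqref{eq:hstar}.

\begin{thm}[High-SNR user density]\label{thm:snr}
Let $\bX$ have finite support and positive entropy. As $\sigma\to0$ under \eqref{eq:scaling}:
\begin{enumerate}[(a)]
\item $\lambda\F^*\to\varphi(\lambda)$.
\item If $\lambda<1/h^*$, the asymptotic per-user error of AMP on the coupled design tends to zero. If $\lambda>1/h^*$, that of every decoder stays bounded away from zero, for both designs.
\item If $\lambda$ is not a breakpoint of $\varphi$, then \eqref{eq:phi} has a unique minimizer $V_\lambda$. The AMP output determines $X_\ell\bmod V_\lambda$ with vanishing per-user error. For both designs, the limit points of $\bar\iota$ tend to $H(\bX\bmod V_\lambda)$, so asymptotically nothing more is learned about a typical user.
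\end{enumerate}
\end{thm}
\begin{proof}
(a) Under \eqref{eq:scaling}, $\lambda\F=\lambda\sI(Q)+g(\sigma^2Q)/\ln(1/\sigma^2)$. Take $Q=\sigma^{-2}P_{V^\perp}+\epsilon P_V$. By \eqref{eq:submod}, $\sI(Q)\le H(\bX\bmod V)+\frac\epsilon2\tr K$, and the second term of $\lambda\F$ tends to $\dim V$. Letting $\epsilon\to0$ gives $\limsup\lambda\F^*\le\varphi(\lambda)$.

Conversely, take minimizers $Q_\sigma$ along any sequence $\sigma\to0$. Pass to a subsequence along which an orthonormal eigenbasis converges, and each eigenvalue is either bounded or tends to infinity. Let $P_\sigma$ project onto the eigenvectors of the second kind. Then $P_\sigma\to P_{V^\perp}$ for some $V$, and for each $a>0$ we eventually have $Q_\sigma\succeq aP_\sigma$. For finitely supported priors $\sI$ is continuous on the closed cone, so
\[
\liminf\sI(Q_\sigma)\ge\sup_{a>0}\sI(aP_{V^\perp})=H(\bX\bmod V).
\]
Each of the $\dim V$ bounded eigenvalues contributes at least $\ln(1/\sigma^2)-O(1)$ to $g(\sigma^2Q_\sigma)$, and the others contribute nonnegative amounts. Along the subsequence, therefore,
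\begin{equation}\label{eq:subseq}
\liminf\lambda\F^*\ge\lambda H(\bX\bmod V)+\dim V\ge\varphi(\lambda).
\end{equation}

(b) For fixed $\sigma$, the function $\lambda\mapsto\lambda\F^*$ is concave, with supergradients $\sI(\lQ)$ and $\sI(\uQ)$. By (a), their limit points are supergradients of $\varphi$. For $\lambda<1/h^*$ we have $\varphi(\lambda)=\lambda H(\bX)$, so $\sI(\lQ)\to H(\bX)$. A MAP error probability is at most the corresponding conditional entropy, and Corollary \ref{cor:risk} gives the first claim. For $\lambda>1/h^*$, every supergradient is at most $\varphi(\lambda)/\lambda<H(\bX)$. The second claim follows from Theorems \ref{thm:opt}(b) and \ref{thm:iid}(a) and Fano's inequality.

(c) The variable $\bX\bmod(V+V')$ is a function of each of $\bX\bmod V$ and $\bX\bmod V'$, and $\bX\bmod(V\cap V')$ is a function of the pair. The objective in \eqref{eq:phi} is therefore submodular, and its minimizers are closed under sums and intersections. Away from breakpoints they all have the same dimension, so there is only one. By (a) and \eqref{eq:subseq}, every subspace $V$ obtained above equals $V_\lambda$. An observation of precision $aP_\sigma$ determines $\bX\bmod V_\lambda$ with an error that vanishes as $\sigma\to0$ and then $a\to\infty$. So the same is true for precision $\lQ$, and Corollary \ref{cor:risk} applies with the loss $\mathbf 1\{x-\hat x\notin V_\lambda\}$. Finally, $\sI(\lQ)$ and $\sI(\uQ)$ both tend to $\varphi'(\lambda)=H(\bX\bmod V_\lambda)$.
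\end{proof}

For the scalar potential \eqref{eq:scalar}, the same calculation leaves only $V=\{0\}$ and $V=\reals^d$, and gives the threshold $\lambda=d/H(\bX)$ of the sum-capacity bound. Reusing a signature retains the fraction $H(\bX)/(d\,h^*)$ of this threshold.

\subsection{Binary Linear Codes}
Let $\mathcal C$ be a binary linear code of length $d$ and dimension $k$. Its $j$th generalized Hamming weight $d_j$ is the smallest support size of a $j$-dimensional subcode. Let $\bX$ be zero with probability $1-\alpha$, where $0<\alpha\le1$, and otherwise the BPSK image of a uniform codeword.

\begin{cor}[Linear codes with random activity]\label{cor:codes}
If the columns of a generator matrix of $\mathcal C$ are distinct, then
\[
\frac{H(\bX)}{d\,h^*}=\min\bigg\{1,\ \frac{k+h_{\mathrm b}(\alpha)/(\alpha\ln2)}{d\,\max_{1\le j\le k}(j/d_j)}\bigg\}.
\]
If in addition the permutation automorphism group of $\mathcal C$ is transitive, as for a cyclic code, then this fraction is one and Corollary \ref{cor:sym} applies.
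\end{cor}
\begin{proof}
The maximizers in \eqref{eq:hstar} are the nonzero minimizers in \eqref{eq:phi} at $\lambda=1/h^*$. They are closed under sums, so there is a largest one, $V^*$, and it is invariant under every linear symmetry of the prior. These symmetries include the sign changes $\mathrm{diag}((-1)^{x_1},\dots,(-1)^{x_d})$ for $x\in\mathcal C$. Distinct columns give distinct characters of $\mathcal C$, so the invariant subspaces of these matrices are the coordinate subspaces $\reals^T$, $T\subseteq[d]$.

For $T=[d]$, the conditional entropy in \eqref{eq:hstar} is $H(\bX)=h_{\mathrm b}(\alpha)+\alpha k\ln2$. For $T\ne[d]$, the coordinates outside $T$ reveal whether the user is active. The conditional entropy is then $\alpha\ln2$ times the dimension of the subcode supported in $T$. Maximizing over $T$ gives
\[
h^*=\max\Big\{\frac{H(\bX)}d,\ \alpha\ln2\,\max_j\frac j{d_j}\Big\},
\]
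where terms with $d_j=d$ are dominated by the first entry. If the automorphism group is transitive, no proper nonzero coordinate subspace is invariant. The symmetry group then acts irreducibly, and $V^*=\reals^d$.
\end{proof}

\paragraph*{Example} Take $\alpha=1$ and $m\ge2$. The simplex code of length $2^m-1$ and dimension $m$ is cyclic with distinct columns, so reuse costs nothing. Now append one uncoded bit. Then $d=2^m$, $k=m+1$ and $d_1=1$, and the fraction falls to $(m+1)/2^m$. The reason is that the uncoded bits of all users share the same $n/d$ channel uses.

\section{Proof of Theorem \ref{thm:sat}}\label{sec:proof_sat}
Write $b=\bin$ and $\tilde\sigma^2=\sigma^2+b\|K\|/\omega$. Let $\tilde\F=\F(b,\tilde\sigma^2,\cdot)$, with minimum $\tilde\F^*$. Extend $W_{r,c}$ to all integers $r,c$ by the formula in \eqref{eq:W}. We construct a profile that is stationary at the larger noise level $\tilde\sigma^2$, and show that at the true noise level it moves through the whole chain.

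\subsection{A Finitely Supported Profile}
Fix $N\ge\omega$. Consider sequences $u=(u_r)_{r\in\mathbb Z}$ of matrices with $u_r\succ0$ for $r\in[N]$ and $u_r=0$ otherwise. Set
\[
\gamma_c=\sum_rW_{r,c}u_r,\qquad \mathcal H(u)=\sum_{c=2-\omega}^{N}\sI(\gamma_c)+\frac1{2b}\sum_{r=1}^Ng(\tilde\sigma^2u_r).
\]
Note that $\gamma_c\succ0$ for $2-\omega\le c\le N$, and $\gamma_c=0$ otherwise. Since $g$ has compact sublevel sets, $\mathcal H$ has a minimizer, which we again call $u$. Put $\bar\Psi_c=\sM(\gamma_c)$ for all $c\in\mathbb Z$. The vanishing of the gradient in $u_r$ reads
\begin{equation}\label{eq:ustat}
u_r^{-1}=\tilde\sigma^2I+b\sum_cW_{r,c}\bar\Psi_c,\qquad r\in[N].
\end{equation}

Compare $u$ with the sequence that equals a minimizer of $\tilde\F$ on all of $[N]$. Monotonicity of $\sI$ and $g\ge0$ give $\mathcal H(u)\le(N+\omega-1)\tilde\F^*$. On the other hand, using $\sum_cW_{r,c}=1$ and the convexity of $g$,
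\[
\mathcal H(u)\ge\sum_{c=1}^{N-\omega+1}\Big[\sI(\gamma_c)+\frac1{2b}\sum_{r=c}^{c+\omega-1}W_{r,c}\,g(\tilde\sigma^2u_r)\Big]\ge\sum_{c=1}^{N-\omega+1}\tilde\F(\gamma_c).
\]
Hence there is an index $j_N\in[N]$ with
\begin{equation}\label{eq:near}
\tilde\F(\gamma_{j_N})\le\frac{N+\omega-1}{N-\omega+1}\,\tilde\F^* .
\end{equation}

\subsection{Sliding the Profile}
Since $0\preceq\bar\Psi_c\preceq K$, for every $r$ we have
\[
\sum_cW_{r,c}\bar\Psi_c-\sum_cW_{r-1,c}\bar\Psi_c=\frac{\bar\Psi_r-\bar\Psi_{r-\omega}}{\omega}\preceq\frac{\|K\|}{\omega}I .
\]
Together with \eqref{eq:ustat} and the definition of $\tilde\sigma^2$, this yields
\begin{equation}\label{eq:shift}
\Big(\sigma^2I+b\sum_cW_{r,c}\bar\Psi_c\Big)^{-1}\succeq u_{r-1}\qquad\text{for all }r\in\mathbb Z .
\end{equation}
For $r-1\notin[N]$, the inequality holds because its right side is zero.

Extend the state evolution by setting $\Psi_c^t=0$ for $c\notin[\Lambda]$. We claim that
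\begin{equation}\label{eq:ind}
\Psi_c^t\preceq\bar\Psi_{c+N-t}\qquad\text{for all }c\in\mathbb Z,\ t\ge0 .
\end{equation}
This is trivial for $c\notin[\Lambda]$. For $t=0$ and $c\ge1$, the right side is $\sM(0)=K$. Suppose that \eqref{eq:ind} holds for $t$. As $W_{r,c}$ depends only on $r-c$, \eqref{eq:shift} gives $(\Phi_r^t)^{-1}\succeq u_{r+N-t-1}$ for $r\in[\R]$. Averaging over $r$, we obtain
\begin{equation}\label{eq:gam}
\Gamma_c^t\succeq\gamma_{c+N-t-1},\qquad c\in[\Lambda].
\end{equation}
Applying $\sM$ proves \eqref{eq:ind} for $t+1$.

For each $c\in[\Lambda]$, the index in \eqref{eq:gam} equals $j_N$ at $t=c+N-1-j_N\ge0$. Since $\Gamma_c^t$ increases with $t$, we get $\Gamma_c^\infty\succeq\gamma_{j_N}$. Now let $N\to\infty$. By \eqref{eq:near}, a subsequence of $\gamma_{j_N}$ converges to a global minimizer of $\tilde\F$. Thus $\Gamma_c^\infty\succeq\lQ(b,\tilde\sigma^2)=Q_{\omega,\Lambda}$. Finally, by \eqref{eq:SE} and \eqref{eq:stat},
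\[
\Phi_r^\infty\preceq\sigma^2I+b\,\sM(Q_{\omega,\Lambda})\preceq Q_{\omega,\Lambda}^{-1}.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:opt}}\label{sec:proof_opt}
We integrate the performance of AMP twice. Integration over the load bounds the mutual information from below, and integration over the noise level bounds it from above. The two bounds agree.

\subsection{Preliminaries}
\paragraph{Two formulas for the minimum} The function $b\mapsto b\F^*(b,\sigma^2)$ is a minimum of affine functions. It is concave, has supergradient $\sI(\lQ(b,\sigma^2))$, and tends to zero as $b\to0$. Similarly, $v\mapsto\F^*(\beta,v)+\frac d{2\beta}\ln v$ is concave with supergradient $\frac1{2\beta}\tr\lQ(\beta,v)$, and $0\le\F^*(\beta,v)\le\sI(I/v)\to0$ as $v\to\infty$. Hence
\begin{equation}\label{eq:envelope}
\F^*=\int_0^1\sI\big(\lQ(\theta\beta,\sigma^2)\big)\,d\theta=\frac1{2\beta}\int_{\sigma^2}^\infty\Big(\frac dv-\tr\lQ(\beta,v)\Big)dv .
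\end{equation}

\paragraph{Information extracted by AMP} Let $p$ be the prior and fix $\zeta\in(0,1)$. Let $f_c(x,s)$ be the density of $(1-\zeta)\pi_{\Gamma_c^t}(\cdot\mid s)+\zeta p$ with respect to $p$. It is continuous and at least $\zeta$. Let $\hat\pi_\ell$ be this mixture at $c=c(\ell)$ and $s=S_\ell^t$. Since $S_\ell^t$ is a function of $(Y,A)$,
\begin{equation}\label{eq:KL}
0\le\frac1L\sum_\ell\E\,D\big(P_{X_\ell\mid Y,A}\,\|\,\hat\pi_\ell\big)=\bar\iota-\frac1L\sum_\ell\E\ln f_{c(\ell)}(X_\ell,S_\ell^t).
\end{equation}
The function $\ln f_c$ is continuous and bounded below. Proposition \ref{prop:SE}(a) and Fatou's lemma therefore give
\begin{equation}\label{eq:score}
\liminf_{L\to\infty}\frac1L\sum_\ell\E\ln f_{c(\ell)}(X_\ell,S_\ell^t)\ge\frac1\Lambda\sum_c\sI(\Gamma_c^t)+\ln(1-\zeta).
\end{equation}
Letting $\zeta\to0$ and $t\to\infty$, and using Theorem \ref{thm:sat},
\begin{equation}\label{eq:iotalow}
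\liminf_{L\to\infty}\bar\iota\ge\frac1\Lambda\sum_c\sI(\Gamma_c^\infty)\ge\sI(Q_{\omega,\Lambda}).
\end{equation}
This proves the lower bound in (b).

\subsection{The Mutual Information}
\paragraph{Lower bound} Put $L_0=L/\Lambda$. For $0\le j\le L_0$, consider the system in which only the first $j$ users of each block are present. Let $J_j$ be its mutual information and $\bar\iota_j$ its per-user information. The mutual information is the entropy of the output given $A$, minus that of the noise. Adding a user therefore increases it by the information that the new output carries about that user.

Further users add independent interference, which can only reduce the information about a given user. Users within a block are exchangeable. It follows that $\bar\iota_j$ is nonincreasing in $j$, and, by adding one user to each block in turn, that
\begin{equation}\label{eq:chain}
J_j-J_{j-1}\ge\Lambda\,\bar\iota_j .
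\end{equation}
Summing gives $J_{L_0}/L\ge\int_0^1\bar\iota_{\lceil\theta L_0\rceil}\,d\theta$. The system with $j=\lceil\theta L_0\rceil$ is the coupled design at load $\theta\beta$. By \eqref{eq:iotalow}, Fatou's lemma and \eqref{eq:envelope}, we conclude that $\Liminf\frac1LI(X;Y\mid A)\ge\F^*$.

\paragraph{Upper bound} Let $e(v)$ be $1/L$ times the minimum expected squared Frobenius error in estimating $AX$ from $(Y,A)$ when the noise variance is $v$. The columns of $A$ have unit expected squared norm, so $e(v)\le\tr K$. By the I-MMSE identity \cite{GSV},
\begin{equation}\label{eq:immse}
\frac1LI(X;Y\mid A)=\int_{\sigma^2}^\infty\frac{e(v)}{2v^2}\,dv .
\end{equation}
Estimating $AX$ is equivalent to estimating $\Eps$. Run AMP at noise variance $v$, and estimate $\Eps_i$ by $\hat\Eps_i=v(\Phi^t_{r(i)})^{-1}Z_i^t$. By Proposition \ref{prop:SE}(b), almost surely
\[
\frac1{\tn}\|\Eps-\hat\Eps\|_F^2\to\frac1\R\sum_r\big(dv-v^2\tr(\Phi_r^t)^{-1}\big).
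\]
To pass to expectations, project $\hat\Eps$ onto the Frobenius ball of radius $\sqrt{2dv\tn}$. Almost surely $\Eps$ eventually lies in this ball, and then the projection does not increase the error. After projection, the normalized error is uniformly integrable. Letting $t\to\infty$ and using Theorem \ref{thm:sat}, we obtain
\[
\Limsup e(v)\le\frac1\beta\big(dv-v^2\tr\lQ(\beta,v)\big).
\]
The integrand in \eqref{eq:immse} is dominated by $\tr K/(2v^2)$. The reverse Fatou lemma and \eqref{eq:envelope} now give $\Limsup\frac1LI(X;Y\mid A)\le\F^*$, which proves (a).

\subsection{The Posterior of a User}
By \eqref{eq:chain} and monotonicity, $J_{L_0}-J_j\ge\Lambda(L_0-j)\,\bar\iota$. Take $j=\lceil\theta L_0\rceil$ with $\theta<1$, and apply (a) at the loads $\beta$ and $\theta\beta$. Using the supergradient of $b\F^*(b,\sigma^2)$ at $b=\theta\beta$,
\[
\Limsup\bar\iota\le\frac{\F^*(\beta,\sigma^2)-\theta\F^*(\theta\beta,\sigma^2)}{1-\theta}\le\sI\big(\lQ(\theta\beta,\sigma^2)\big).
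\]
As $\theta\uparrow1$, every limit point of $\lQ(\theta\beta,\sigma^2)$ is a minimizer at load $\beta$, and so lies below $\uQ$. This completes (b).

If $\lQ=\uQ$, then (b), \eqref{eq:score} and Theorem \ref{thm:sat} show that the $\Limsup$ of the average divergence in \eqref{eq:KL} is at most $-\ln(1-\zeta)$. The measure $\hat\pi_\ell$ is within $\zeta$ of the AMP posterior in total variation. Part (c) follows from Pinsker's inequality on letting $\zeta\to0$. \qed

\section{Proof of Theorem \ref{thm:iid}}\label{sec:proof_iid}
We first compare the mutual informations of the two designs in the presence of side information. Varying the side information then identifies the law of the posterior.

\subsection{Comparison of Designs}
Let $U_\ell$ be the output of a fixed channel with input $X_\ell$ and a finite output alphabet, used independently for each $\ell$ and independently of $(A,\Eps)$. Write $J_{\mathrm{iid}}(L,\tn)$ and $J_{\mathrm{sc}}(L,\tn)$ for $I(X;Y,U\mid A)$ under the two designs. For fixed $(\omega,\Lambda)$, adding one user or one row changes these quantities by $O(1)$. Rescaling $A$ by $1+o(1)$ changes them by $o(L)$, by the I-MMSE identity. We may therefore ignore divisibility constraints.

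\begin{lem}\label{lem:compare}
For fixed $(\omega,\Lambda)$, as $L\to\infty$ with $L/\tn\to\beta$,
\[
\Lambda\,J_{\mathrm{iid}}(L/\Lambda,\tn/\R)-o(L)\le J_{\mathrm{sc}}(L,\tn)\le J_{\mathrm{iid}}(L,\tn)+o(L).
\]
Consequently, all limit points of $J_{\mathrm{iid}}/L$ lie between $\Liminf J_{\mathrm{sc}}/L$ and $\Limsup J_{\mathrm{sc}}/L$.
\end{lem}
\begin{proof}
\emph{Pinning.} Let $N=\lceil\sqrt L\rceil$, and draw $\Theta$ uniformly from $\{0,\dots,N-1\}$. Reveal to the receiver the indices and the vectors $X_\ell$ of $\Theta$ users sampled uniformly with replacement. This changes each mutual information by at most $N\ln|\cX|=o(L)$.

Let $\cD$ consist of these revealed data and any other observations generated independently of the sampling. Let $H_j$ be the average conditional entropy of a user, given the other observations and $j$ revealed users. Then
\begin{equation}\label{eq:pin}
\frac1{L^2}\sum_{\ell,m}I(X_\ell;X_m\mid\cD)=\frac1N\sum_{j=0}^{N-1}(H_j-H_{j+1})\le\frac{\ln|\cX|}N .
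\end{equation}

\emph{Adding one row.} Fix a constant $C$ and a variance profile $v\in[0,C/L]^L$. Consider a fresh measurement $y=\sum_\ell a_\ell X_\ell+\varepsilon$, with independent $a_\ell\sim\mathcal N(0,v_\ell)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_d)$. Put $\Sigma_v=\sum_\ell v_\ell\Cov(X_\ell\mid\cD)$. We claim that, uniformly in $v$ and in the choice of $\cD$,
\begin{equation}\label{eq:row}
I(X;y\mid a,\cD)=\tfrac12\,\E\ln\det(I+\sigma^{-2}\Sigma_v)+o(1).
\end{equation}

Let $\xi^1,\xi^2$ be conditionally independent copies of $X-\E[X\mid\cD]$ given $\cD$. For $z\in\reals^d$, put $q=z^\top\Sigma_vz$ and $q_{ij}=\sum_\ell v_\ell(z^\top\xi^i_\ell)(z^\top\xi^j_\ell)$. Then
\begin{align*}
\E(q_{11}-q)^2&=\sum_{\ell,m}v_\ell v_m\,\E\Cov\big((z^\top\xi^1_\ell)^2,(z^\top\xi^1_m)^2\mid\cD\big),\\
\E\,q_{12}^2&=\sum_{\ell,m}v_\ell v_m\,\E\big[\Cov(z^\top\xi^1_\ell,z^\top\xi^1_m\mid\cD)^2\big].
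\end{align*}
The variables are bounded, so both sums are $O(N^{-1/2})$ by Pinsker's inequality and \eqref{eq:pin}. Let $\chi(z)$ be the characteristic function of $\sum_\ell a_\ell\xi^1_\ell$ given $(a,\cD)$. Integrating over $a$,
\[
\E[\chi(z)\mid\cD]=\E[e^{-q_{11}/2}\mid\cD],\qquad \E[|\chi(z)|^2\mid\cD]=\E[e^{-(q_{11}+q_{22}-2q_{12})/2}\mid\cD].
\]
Hence $\E|\chi(z)-e^{-q/2}|^2\to0$ for each $z$.

Let $f$ be the density of $y-\E[y\mid a,\cD]$ given $(a,\cD)$, and $f_0$ the $\mathcal N(0,\sigma^2I+\Sigma_v)$ density. Both Fourier transforms contain the factor $e^{-\sigma^2\|z\|^2/2}$. Fourier inversion and dominated convergence give $\E\|f-f_0\|_\infty\to0$. Both densities are at most $(2\pi\sigma^2)^{-d/2}$, so their entropy integrals over any fixed ball differ by $o(1)$ in expectation. For the tails, take $\kappa=1/(d+2)$. Then $|f\ln f|$ is at most a constant times $f^{1-\kappa}$, and H\"older's inequality gives
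\[
\int_{\|x\|>T}f^{1-\kappa}\,dx\le\Big(\int\|x\|^2f\,dx\Big)^{1-\kappa}\Big(\int_{\|x\|>T}\|x\|^{-2(d+1)}dx\Big)^{\kappa}.
\]
The expected second moments are uniformly bounded, so the expected tails are uniformly small for large $T$. The same holds for $f_0$. This proves \eqref{eq:row}.

\emph{Replacing the rows.} The main term in \eqref{eq:row} is concave in $v$. So if a profile is replaced by a random profile with the same mean, known to the receiver, the mutual information increases by at most $o(1)$.

Start from the i.i.d.\ design, with profile $v_\ell=1/\tn$. One row at a time, replace this by $v_\ell=(\R/\tn)W_{r,c(\ell)}$ with $r$ uniform on $[\R]$. The mean is unchanged because $\sum_rW_{r,c}=1$. Each value of $r$ is used by $\tn/\R$ rows, up to an expected deviation $O(\sqrt L)$. The resulting mutual information is thus $J_{\mathrm{sc}}+o(L)$, which proves the right inequality.

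Next, replace the profile with index $r$ by $v_\ell=(\R/\tn)\mathbf 1\{c(\ell)=c\}$, with $c$ uniform on $\{r-\omega+1,\dots,r\}$. This is the zero profile if $c\notin[\Lambda]$. Again the mean is unchanged, and each $c\in[\Lambda]$ is chosen with overall probability $1/\R$. Up to $O(\sqrt L)$ rows, the result consists of $\Lambda$ independent i.i.d.\ systems, each with $L/\Lambda$ users and $\tn/\R$ rows. This proves the left inequality.

For the last assertion, the lower bound is immediate. For the upper bound, given $L'/\tn'\to\beta$, take $\tn=\R\tn'$ and $L=\Lambda\lceil\vartheta L'\rceil$, so that $L/\tn\to\beta$. Adding users does not decrease $J_{\mathrm{iid}}$. The left inequality therefore gives $\limsup J_{\mathrm{iid}}(L',\tn')/L'\le\vartheta\limsup J_{\mathrm{sc}}(L,\tn)/L$, and $\vartheta\to1$ as $\Lambda\to\infty$.
\end{proof}

\paragraph{Proof of part (a)} With trivial $U$, Lemma \ref{lem:compare} and Theorem \ref{thm:opt}(a) give the limit of the mutual information. In the i.i.d.\ design, $\bar\iota=J_{\mathrm{iid}}(L,\tn)-J_{\mathrm{iid}}(L-1,\tn)$, and this is nonincreasing in $L$. Its limit points thus lie between the right and left difference quotients of $b\F^*(b,\sigma^2)$ at $b=\beta$. For $\theta<1<\theta'$, they therefore lie between $\sI(\lQ(\theta'\beta,\sigma^2))$ and $\sI(\lQ(\theta\beta,\sigma^2))$. Letting $\theta,\theta'\to1$ proves (a).

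\subsection{The Law of the Posterior}
Assume from now on that $\lQ=\uQ=Q$.

\paragraph{Coupled design} By Theorem \ref{thm:opt}(c) and Proposition \ref{prop:SE}(a), it suffices to show that the average over $c$ of the laws of $\Pi_{\Gamma_c^\infty}$ converges to the law of $\Pi_Q$. Since $\Gamma_c^\infty\succeq Q_{\omega,\Lambda}$, an observation of precision $Q_{\omega,\Lambda}$ can be obtained by adding noise to one of precision $\Gamma_c^\infty$. Under this coupling,
\[
\E\,D\big(\Pi_{\Gamma_c^\infty}\,\|\,\Pi_{Q_{\omega,\Lambda}}\big)=\sI(\Gamma_c^\infty)-\sI(Q_{\omega,\Lambda}).
\]
The average of the right side over $c$ tends to zero, by \eqref{eq:iotalow} and Theorem \ref{thm:opt}(b). Pinsker's inequality and $Q_{\omega,\Lambda}\to Q$ give the claim.

\paragraph{I.i.d.\ design} Fix $w\in[0,1]^{\cX}$. Given $X$, draw independent bits $B_\ell\sim\mathrm{Bernoulli}(w(X_\ell))$. In either design,
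\[
\bar h:=\frac1L\sum_\ell H(B_\ell\mid Y,A)=\E\,h_{\mathrm b}(\langle w,\Pi\rangle).
\]
For the coupled design, we have just shown that $\bar h$ tends to $h_Q:=\E\,h_{\mathrm b}(\langle w,\Pi_Q\rangle)$. We transfer this limit to the i.i.d.\ design.

Let $T\subseteq[L]$ contain each user independently with probability $\epsilon$. Let $U_\ell=B_\ell$ for $\ell\in T$, and let $U_\ell$ be an erasure otherwise. Put
\begin{equation}\label{eq:hT}
\bar h_\epsilon:=\frac{H(B_T\mid Y,A,T)}{\epsilon L}=\frac{I(X;Y,U\mid A)-I(X;Y\mid A)}{\epsilon L}+\E\,h_{\mathrm b}(w(\bX)).
\end{equation}
A sum of marginal entropies minus the joint entropy is the divergence of the joint law from the product of its marginals. Data processing from $X_T$ to $B_T$ therefore gives
\begin{equation}\label{eq:TC}
0\le\bar h-\bar h_\epsilon\le\frac1L\sum_\ell H(X_\ell\mid Y,A)-\frac{H(X_T\mid Y,A,T)}{\epsilon L}=\frac{I(X_T;Y\mid A,T)}{\epsilon L}-\bar\iota .
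\end{equation}
By the chain rule, $I(X_T;Y\mid A,T)$ is the mutual information of the full system minus that of the system without the users in $T$. The latter is the same design at load $(1-\epsilon)\beta$, up to an expected $O(\sqrt L)$ users. By Theorem \ref{thm:opt} and part (a), the right side of \eqref{eq:TC} converges for both designs to
\[
\Delta_\epsilon=\frac{\F^*(\beta,\sigma^2)-(1-\epsilon)\F^*((1-\epsilon)\beta,\sigma^2)}{\epsilon}-\sI(Q)\le\sI\big(\lQ((1-\epsilon)\beta,\sigma^2)\big)-\sI(Q).
\]
Since the minimizer is unique, $\Delta_\epsilon\to0$ as $\epsilon\to0$.

For the coupled design, \eqref{eq:TC} places the $\Liminf$ and $\Limsup$ of $\bar h_\epsilon$ in $[h_Q-\Delta_\epsilon,h_Q]$. By \eqref{eq:hT}, Lemma \ref{lem:compare} and part (a), the limit points of $\bar h_\epsilon$ for the i.i.d.\ design lie in the same interval. Applying \eqref{eq:TC} to the i.i.d.\ design and letting $\epsilon\to0$, we obtain
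\begin{equation}\label{eq:functionals}
\E\,h_{\mathrm b}(\langle w,\Pi\rangle)\to\E\,h_{\mathrm b}(\langle w,\Pi_Q\rangle)\qquad\text{for every }w\in[0,1]^{\cX}.
\end{equation}

It remains to check that these expectations determine a law on the simplex. For $f\in\reals^{\cX}$ and small $|s|$, take $w=\frac13+sf$. The function $h_{\mathrm b}$ is analytic at $\frac13$, and none of its derivatives vanishes there: $h_{\mathrm b}'(\frac13)=\ln2$, and for $j\ge2$,
\[
h_{\mathrm b}^{(j)}(x)=-(j-2)!\,\big[(-1)^jx^{1-j}+(1-x)^{1-j}\big].
\]
Expanding in $s$ thus determines all moments of $\langle f,\Pi\rangle$, for every $f$, and hence the law of $\Pi$. By \eqref{eq:functionals}, every subsequential limit in law of $\Pi$ is distributed as $\Pi_Q$. The simplex is compact, so (b) follows. \qed

\section{Conclusion and Future Work}
We have shown that the CDMA-type scheme is described by the same potential as the fully spread scheme, minimized over positive definite matrices. Spatial coupling brings the state evolution at least as far as the least global minimizer. For finitely supported priors and all but countably many noise levels, the resulting error rates equal those of optimal decoding with i.i.d.\ Gaussian signatures. At high SNR, reusing a signature reduces the leading term of the user density exactly when some subspace carries more conditional entropy per dimension than the whole space.

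Several questions remain. Our limits keep $d$ fixed, and we give no rate of convergence in $L$. At the exceptional noise levels, we bound the per-user information but do not identify the posterior. The proof of Theorem \ref{thm:iid} uses finite support, and an extension to continuous priors would cover activity detection with correlated fading. Finally, the argument of Section \ref{sec:proof_sat} relies mainly on monotonicity and on the convexity of one part of the potential. It may therefore apply to other coupled recursions on matrices, such as those for nonlinear observations of $AX$.

\end{document}
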